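# Sharp bounds on complier effects under unmeasured confounding of treatment receipt

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitivity analyses for principal ignorability usually restrict a latent quantity, such as the odds of being a complier. It is often easier to judge how strongly an omitted covariate could predict the treatment received. We determine what such a judgment implies. Suppose principal ignorability holds given an unmeasured covariate that changes the odds of receipt in each arm by at most $\Gamma$, and let $\Omega$ be the first-stage odds ratio. We characterize all compatible pairs of complier outcome distributions and show that one three-valued confounder generates them all. This gives closed-form sharp bounds on effects and policy values, with root-$n$ estimators. When compliers are rare, the bias is governed by $\log\Gamma/\log\Omega$, so principal ignorability has a weak-instrument problem of its own. The model also restricts the joint distribution of the potential outcomes: the largest probability of any closed event solves a linear program in three variables. As a consequence, for a broad class of outcome distributions, the hypothesis of no effect on any complier is compatible with the data exactly when $\Gamma\ge\sqrt\Omega$.

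## 1 Introduction

In a trial with noncompliance, assignment is randomized but receipt is chosen. Principal ignorability (PI) identifies the effect of assignment among compliers by assuming that, given covariates, compliers resemble the other people who follow the same assignment (Ding and Lu, 2017; Jiang et al., 2022). The usual objection is that some determinant of receipt was not recorded. In the Oregon Medicaid lottery (Finkelstein et al., 2012), for example, unstable housing could affect both enrollment and mental health. An investigator might be willing to say that such a variable at most doubles or halves the odds of enrollment in either arm. What does that statement imply about compliers?

Existing sensitivity analyses are posed on other scales. Ding and Lu (2017) and Nguyen et al. (2024) specify contrasts between stratum means. Chen et al. (2026) introduce an unmeasured confounder and bound its association with the latent strata and with the outcome. Closest to this paper, Park et al. (2026) bound the outcome-dependent odds of complier membership by a factor $\Lambda$. They characterize the compatible complier distributions and derive sharp bounds and maximin policies. Their restriction has the form of the marginal sensitivity model (Tan, 2006; Dorn and Guo, 2023), applied to an event that is never observed.

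We instead apply the marginal sensitivity model to receipt in each arm. The difficulty is that complier membership depends on both receipt probabilities, one confounder must serve both arms, and monotonicity must hold at each of its levels. We construct a confounder that is least favorable for both arms at once. We also find the exact conversion from $\Gamma$ to $\Lambda$. It diverges at $\Gamma=\sqrt\Omega$, where the complier-odds analysis reduces to the trimming bounds of Horowitz and Manski (1995) and Lee (2009). The sharp bounds can be narrower by an arbitrarily large factor.

Weak instruments are known to magnify violations of instrument validity (Small and Rosenbaum, 2008). We find a similar magnification with randomized assignment and no exclusion restriction. It operates through interaction between assignment and the confounder, which also drives the mediation bounds of Ding and VanderWeele (2016).

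Our second main result concerns individual effects. Bounds on their distribution are commonly obtained by bounding the marginal distributions and then coupling them freely (Makarov, 1982; Masten and Poirier, 2020). That procedure is sharp in the complier-odds model but not in ours. We derive the sharp bounds and find a second role for $\sqrt\Omega$. For normal outcomes with a common variance, for instance, a constant complier effect is point identified for every $\Gamma<\sqrt\Omega$, and its identified set jumps to contain an interval at $\Gamma=\sqrt\Omega$.

Section 2 gives the setting. Sections 3 and 4 treat marginal distributions, means and policies, and Section 5 treats individual effects. Section 6 gives numerical examples. All proofs are in the Appendix.

## 2 Problem setup

### 2.1 Noncompliance and principal strata

We observe covariates $X$, assignment $Z\in\{0,1\}$, receipt $S\in\{0,1\}$ and an integrable real outcome $Y$. Potential values under assignment $z$ are $S(z)$ and $Y(z)$. The principal stratum is $U=(S(0),S(1))$, and compliers have $U=01$. Let $V$ be an unmeasured baseline covariate. Both $X$ and $V$ take values in standard Borel spaces.

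**Assumption 1 (Consistency and exchangeability).** $S=S(Z)$, $Y=Y(Z)$, and $(V,U,Y(0),Y(1))\perp Z\mid X$, with $0<e_z(X):=P(Z=z\mid X)<1$.

**Assumption 2 (Monotonicity).** $S(1)\ge S(0)$.

Write $p_z(x)=P(S=z\mid Z=z,X=x)$, and let $F_z(\cdot\mid x)$ be the law of $Y$ given $Z=S=z$ and $X=x$. It has mean $\mu_z$ and quantile function $Q_z$. Except in Section 4, we condition on $X=x$ and suppress it.

The complier probability is $\pi_C=p_0+p_1-1$, and compliers form a fraction $\gamma_z=\pi_C/p_z$ of the group $Z=S=z$. We assume $\pi_C>0$ and $p_z<1$. The odds ratio of receipt between the arms is
$$\Omega=\operatorname{odds}(p_0)\operatorname{odds}(p_1)>1,\qquad \operatorname{odds}(r)=r/(1-r).$$

### 2.2 Latent principal ignorability

As in Chen et al. (2026), PI would hold if $V$ were recorded.

**Assumption 3 (Latent PI).** $Y(z)\perp U\mid S(z)=z,X,V$, for $z=0,1$.

This assumption is empty until $V$ is restricted, since one may take $V=U$.

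## 3 Sensitivity to confounding of treatment receipt

### 3.1 Adherence probabilities and admissible confounders

Let $R_z=P(S=z\mid Z=z,X,V)$ be the probability of adhering to assignment $z$. It is an ordinary regression within one arm. For a fixed $\Gamma>1$, the sensitivity model is
$$\Gamma^{-1}\le \operatorname{odds}(R_z)/\operatorname{odds}(p_z)\le\Gamma,\qquad z=0,1.\tag{1}$$
Equivalently, $l_z\le R_z\le u_z$, where
$$l_z=\frac{p_z}{p_z+\Gamma(1-p_z)},\qquad u_z=\frac{p_z}{p_z+(1-p_z)/\Gamma}.$$
A full-data law is *compatible* if it satisfies Assumptions 1–3 and (1) and reproduces the observed law. A complier distribution or hypothesis is compatible if it holds under such a law.

Given $V$, the complier probability is $R_0+R_1-1$. Two probabilities sum to more than one exactly when their odds multiply to more than one. Hence
$$u_z+l_{1-z}>1\ \text{ always},\qquad l_0+l_1>1\iff\Gamma<\sqrt\Omega.\tag{2}$$
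Thus $\sqrt\Omega$ is the strength at which a level of the confounder can first contain no compliers.

### 3.2 Compatible distributions and a least favorable confounder

For $s\in[0,1]$, define
$$K_z(s)=\min\{u_zs,\ p_z-l_z(1-s)\},\qquad C(s)=K_0(s)+K_1(s)-s.$$
Here $K_z(s)$ is the largest mass of adherers in a subpopulation of mass $s$ selected using $V$. It increases strictly from $0$ to $p_z$, with a kink at $t_z=\{1+(\Gamma-1)p_z\}/(\Gamma+1)$. Set
$$H_z(v)=\min\big\{1,\ C(K_z^{-1}(p_zv))/\pi_C\big\},\qquad 0\le v\le1,$$
and let $\mathcal H_z$ be the set of laws $G$ such that $G(E)\le H_z(F_z(E))$ for every Borel set $E$.

Let $s^*$ be the smallest solution of $C(s)=\pi_C$. With $T$ uniform on $(0,1)$, define $V^*=(r_0^*(T),r_1^*(T))$, where
$$r_z^*(t)=\begin{cases}K_z'(t),&t\le s^*,\\ \{p_z-K_z(s^*)\}/(1-s^*),&t>s^*.\end{cases}\tag{3}$$
This confounder ranks people by a general tendency to adhere. When necessary, it pools the least adherent into one level with no compliers.

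**Theorem 1 (Compatible marginal distributions).** The compatible pairs of complier laws of $Y(0)$ and $Y(1)$ form the set $\mathcal H_0\times\mathcal H_1$. Every such pair is realized with the confounder $V^*$, which takes at most three values and depends only on $(p_0,p_1,\Gamma)$.

The product structure found by Park et al. (2026) therefore survives, although the arms now share a confounder. The function $H_z$ is concave, being a minimum of five lines. With $\alpha=p_zv$ and $r$ ranging over $\{l_0,u_0\}\times\{l_1,u_1\}$,
$$\pi_CH_z(v)=\min\Big[\pi_C,\ \min_r\Big\{\alpha+(p_{1-z}-r_{1-z})_+-\frac{1-r_{1-z}}{r_z}\big(\alpha-(p_z-r_z)_+\big)\Big\}\Big].\tag{4}$$
This follows by substituting $K_z(s)=\min_{r_z}\{r_zs+(p_z-r_z)_+\}$.

### 3.3 Connection to the odds of complier membership

The model of Park et al. (2026) admits the laws $G\ll F_z$ for which $\operatorname{odds}(\gamma_z\,dG/dF_z)/\operatorname{odds}(\gamma_z)$ lies in $[\Lambda_z^{-1},\Lambda_z]$.

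**Proposition 1 (Exact conversion).** If $F_z$ is continuous, the smallest $\Lambda_z$ for which that model contains $\mathcal H_z$ is
$$\Lambda_z(\Gamma)=\max\left\{\frac{\Gamma^2\Omega-1}{(\Omega-1)(1-p_z+\Gamma p_z)},\ \frac{(\Omega-1)(1-p_z+p_z/\Gamma)}{(\Omega/\Gamma^2-1)_+}\right\}.$$
It is infinite exactly when $\Gamma\ge\sqrt\Omega$.

In the limit of one-sided noncompliance, $p_0\to1$, we have $\Lambda_0(\Gamma)\to\Gamma$. With always-takers the two scales can be far apart. The trimming bounds, obtained at $\Lambda_z=\infty$, replace $H_z(v)$ by $\min(1,v/\gamma_z)$. The slope of $H_z$ is at most $(u_0+u_1-1)/(u_z\gamma_z)<1/\gamma_z$, so (1) remains informative at every finite $\Gamma$.

## 4 Identification and estimation of bounds on complier means

### 4.1 Sharp endpoints and maximin policies

Write $\bar\pi_C=E[\pi_C(X)]$. At each covariate value, define
$$\psi_{z-}(x)=\int_0^1Q_z(v)\,dH_z(v),\qquad \psi_{z+}(x)=\int_0^1Q_z(1-v)\,dH_z(v),$$
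and let $\psi_{z\pm}=E[\pi_C(X)\psi_{z\pm}(X)]/\bar\pi_C$.

**Corollary 1.** The identified set for $E[Y(1)-Y(0)\mid U=01]$ is $[\psi_{1-}-\psi_{0+},\ \psi_{1+}-\psi_{0-}]$. For a policy $d$, the sharp lower bound on $E[Y(d(X))\mid U=01]$ is
$$E[\pi_C(X)\psi_{d(X)-}(X)]/\bar\pi_C,$$
and one law attains it for all policies. A maximin policy is $d(x)=\mathbb 1\{\psi_{1-}(x)\ge\psi_{0-}(x)\}$.

### 4.2 Estimation with fitted adherence probabilities

Suppose $0\le Y\le1$. We estimate $\psi_{z+}$; lower endpoints follow by using $1-Y$. Put
$$\theta(x,y)=(p_0(x),p_1(x),\alpha(x,y)),\qquad\alpha(x,y)=P(S=z,Y>y\mid Z=z,X=x),$$
and let $g_1(\theta),\dots,g_5(\theta)$ be the five smooth expressions in (4). Then
$$\bar\pi_C\psi_{z+}=E\int_0^1\min_jg_j(\theta(X,y))\,dy.$$

We treat the minimum as Levis et al. (2025) do for instrumental variable bounds. Let $j(\theta)$ be the first minimizing index. Define $\varepsilon=(\varepsilon_0,\varepsilon_1,\varepsilon_2)^\top$ by
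$$\varepsilon_k=\frac{\mathbb 1\{Z=k\}}{e_k}\big(\mathbb 1\{S=k\}-p_k\big)\quad(k=0,1),\qquad \varepsilon_2=\frac{\mathbb 1\{Z=z\}}{e_z}\big(\mathbb 1\{S=z,Y>y\}-\alpha\big),$$
and set
$$N=\int_0^1\{g_{j(\theta)}(\theta)+\nabla g_{j(\theta)}(\theta)^\top\varepsilon\}\,dy,\qquad N_C=\pi_C(X)+\varepsilon_0+\varepsilon_1.$$
The estimator is $\hat\psi_{z+}=E_n[\hat N]/E_n[\hat N_C]$, where hats denote fitted values and $E_n$ averages over $n$ i.i.d. observations.

**Assumption 4 (Overlap, margin and rates).**

1. The fits use an independent sample and have $0\le\hat\alpha\le1$. The functions $e_z$, $p_z$, $1-p_z$, $\pi_C$ and their fits are bounded away from zero.
2. For some $\beta\in(0,1]$, the set of $(x,y)$ where the two smallest $g_j(\theta)$ differ by at most $t$ has $P_X\otimes\mathrm{Leb}$ measure $O(t^\beta)$.
3. The errors $\delta_\theta=\sup|\hat\theta-\theta|$ and $\delta_e=\|\hat e_1-e_1\|_2$ are $o_P(1)$, and $\delta_\theta^{1+\beta}+\delta_\theta\delta_e=o_P(n^{-1/2})$.

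The five lines in (4) have distinct slopes unless $\Omega=\Gamma^2$. Part 2 therefore holds with $\beta=1$ if $\Omega(X)$ is bounded away from $\Gamma^2$ and the outcome densities are bounded away from zero on $[0,1]$.

**Proposition 2 (Asymptotic linearity).** Under Assumptions 1–4,
$$\hat\psi_{z+}-\psi_{z+}=E_n[N-\psi_{z+}N_C]/\bar\pi_C+o_P(n^{-1/2}).$$
The summands are bounded with mean zero, so the estimator is asymptotically normal.

## 5 Individual effects among compliers

### 5.1 Sharp bounds for joint events

Assumption 3 ties complier outcomes to the observed groups at each level of $V$. A coupling of two compatible marginal laws must respect these levels, so Theorem 1 does not settle questions about individual effects.

Let $D\subset\mathbb R^2$ be closed. Call a pair of Borel sets $(E_0,E_1)$ a *cover* if every $(y_0,y_1)\in D$ has $y_0\in E_0$ or $y_1\in E_1$. Define the identified quantities
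$$\kappa(r_0,r_1)=\inf_{\text{covers}}\Big\{\frac{p_0}{r_0}F_0(E_0)+\frac{p_1}{r_1}F_1(E_1)\Big\},\qquad \Delta_D=1-\kappa(p_0,p_1).$$
Under PI, $\Delta_D$ is the smallest possible share of compliers outside $D$. Two cases are explicit.

- For no effect, $D=\{y_1=y_0\}$, we have $\kappa=\int\min(p_0\,dF_0/r_0,\ p_1\,dF_1/r_1)$. Here $\Delta_D$ is the total variation distance between $F_0$ and $F_1$.
- For an effect of at most $\tau$, $D=\{y_1-y_0\le\tau\}$, we have $\kappa=\inf_y\{p_0F_0((y,\infty))/r_0+p_1F_1((-\infty,y+\tau])/r_1\}$.

**Theorem 2 (Sharp bounds for joint events).** The largest compatible value of $P\{(Y(0),Y(1))\in D\mid U=01\}$ is attained and equals
$$\overline P(D)=\min\{1,\ \max(a_0+a_1-M)/\pi_C\}.$$
The maximum is over $M\in[0,1]$ and $(a_0,a_1)$ satisfying
$$l_zM\le a_z\le u_zM,\qquad l_z(1-M)\le p_z-a_z\le u_z(1-M),\qquad z=0,1,\tag{5}$$
$$M\le\kappa(l_0,l_1),\quad \frac{a_0}{u_0}\le\kappa(u_0,l_1),\quad\frac{a_1}{u_1}\le\kappa(l_0,u_1),\quad\frac{a_0}{u_0}+\frac{a_1}{u_1}-M\le\kappa(u_0,u_1).\tag{6}$$

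The optimization over all confounders and all couplings thus depends on the outcome distributions through only four numbers.

### 5.2 A critical level of confounding

Let $\mathsf H_D$ be the hypothesis that $(Y(0),Y(1))\in D$ for almost every complier. Put
$$\sigma_z=\frac{p_z+l_{1-z}-1}{u_z+l_{1-z}-1},\qquad \Psi(k)=k-\sum_{z=0}^1(1-u_z)\max(k,\sigma_z).$$
The slope of $\Psi$ is at least $u_0+u_1-1>0$. Let $k^*$ be the solution of $\Psi(k)=\pi_C$.

**Theorem 3 (All testable implications).**

(i) If $\Gamma<\sqrt\Omega$, then $\mathsf H_D$ is compatible if and only if (6) holds at $M=1$ and $a_z=p_z$.

(ii) If $\Gamma\ge\sqrt\Omega$, then $\mathsf H_D$ is compatible if and only if
$$\kappa(u_0,l_1)\ge\sigma_0,\qquad\kappa(l_0,u_1)\ge\sigma_1,\qquad\kappa(u_0,u_1)\ge k^*.$$

Below $\sqrt\Omega$, every level of $V$ contains compliers, so $\mathsf H_D$ constrains the outcomes at every level. At $\sqrt\Omega$, a level without compliers becomes available. It can immediately hold a substantial share of the population and absorb differences between the observed groups.

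**Corollary 2 (A threshold that does not depend on the outcomes).** Suppose that

(a) $\Delta_D\le\min(1-p_0,1-p_1)$, and

(b) some cover satisfies $1-F_z(E_z)>\Omega F_{1-z}(E_{1-z})$ for $z=0$ or $z=1$.

Then $\mathsf H_D$ is compatible if and only if $\Gamma\ge\sqrt\Omega$.

For the hypothesis of no effect, (a) says that the total variation distance is at most the smaller noncomplier share. Condition (b) says that some event is more than $\Omega$ times as likely in one observed group as in the other.

For example, let $F_z=\mathcal N(\mu_z,1)$ and consider a constant complier effect $\tau$. For $\Gamma<\sqrt\Omega$, only $\tau=\mu_1-\mu_0$ is compatible. At $\Gamma=\sqrt\Omega$, so is every $\tau$ within $2\Phi^{-1}\{1-\max(p_0,p_1)/2\}$ of that value. With receipt rates of 55% and 45%, the identified set jumps at $\Gamma=11/9$ from a point to at least $\pm1.19$ standard deviations.

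### 5.3 Weak compliance

Let $\mathrm{MAD}_z$ be the mean absolute deviation of $F_z$ about its median, and put $h_\lambda(v)=\min\{1,\ v+\lambda\min(v,1-v)\}$.

**Proposition 3 (Limiting identification regions).** Fix $F_0$, $F_1$ and $\lambda>0$. Let $\pi_C\downarrow0$ with $p_1\to p\in(0,1)$, and take $\Gamma=\Omega^{\lambda/2}$, so that $\Gamma\to1$. Then $H_z\to h_\lambda$ uniformly and $\overline P(D)\to h_\lambda(1-\Delta_D)$. For $\lambda\le1$,
$$\psi_{z\pm}(x)\longrightarrow\mu_z\pm\lambda\,\mathrm{MAD}_z.$$

A confounder whose effect on receipt vanishes can therefore cause a bias that does not vanish. At $\lambda=1$, the sharp interval for each mean has limiting width $2\,\mathrm{MAD}_z$. The interval obtained through Proposition 1 is the trimming interval, whose width diverges for unbounded outcomes.

Average and individual effects also behave differently in this limit. The interval for the average effect reaches zero at $\lambda=|\mu_1-\mu_0|/(\mathrm{MAD}_0+\mathrm{MAD}_1)$, provided this ratio is at most one. In contrast, if the total variation distance is $\Delta\le1/2$, the share of compliers affected by assignment is at least $(1-\lambda)_+\Delta$. However small $\Delta>0$ is, this bound stays positive until $\lambda=1$.

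## 6 Numerical illustrations

Take $p_0=p_1=p$ and a binary outcome with $\mu_1=0.6$ and $\mu_0=0.4$. All calculations are at the population level. With $q=(1-p)/(5-6p)$ and $1/2<p\le0.8$, the complier-odds interval first contains zero at $\Lambda=5q$. By Corollary 1, the sharp interval first contains zero at $\Gamma=4q$. By Theorem 3, no effect on any complier first becomes compatible at $\Gamma=\min(6q,\sqrt\Omega)$.

**Table 1.** Smallest sensitivity parameters that explain away the effect. The converted value solves $\Lambda_z(\Gamma)=5q$ and is the same for both null hypotheses.

| $\pi_C$ | $\sqrt\Omega$ | $\Lambda$ | $\Gamma$, converted | $\Gamma$, zero average effect | $\Gamma$, no effect on any complier |
|---|---|---|---|---|---|
| 0.02 | 1.041 | 1.263 | 1.008 | 1.010 | 1.041 |
| 0.10 | 1.222 | 1.324 | 1.047 | 1.059 | 1.222 |
| 0.20 | 1.500 | 1.429 | 1.111 | 1.143 | 1.500 |
| 0.40 | 2.333 | 1.875 | 1.364 | 1.500 | 2.250 |

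In every row, reading $\Lambda$ as an effect on receipt overstates the robustness of the average effect, and converting it understates that robustness.

For the Oregon experiment, Park et al. (2026) report enrollment rates of 0.294 and 0.033. Ignoring covariates, $\sqrt\Omega\approx3.5$. A confounder with $\Gamma=2$ then requires $\Lambda_0\approx2.8$ and $\Lambda_1\approx4.7$.

## 7 Discussion

The strength of a confounder of receipt should be judged against the strength of the offer, and $\sqrt\Omega$ is a natural benchmark to report with a principal score analysis.

The magnification we describe requires the confounder to modify the first stage. Within the group $Z=S=z$, the odds of complier membership given $V$ equal
$$(1-R_z)\{\operatorname{odds}(R_0)\operatorname{odds}(R_1)-1\}.\tag{7}$$
If the first-stage odds ratio does not depend on $V$, these odds vary by a factor of at most $\Gamma^2$, however rare compliers are. A general tendency to follow one's assignment violates that condition. Sharp bounds under a separate limit on this interaction, and inference for the program in Theorem 2, are left open.

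## Appendix A. Notation and a supporting representation

Write $\nu_z=p_zF_z$, $\bar c=u_0+u_1-1$ and $\underline c=l_0+l_1-1$. We use three published results.

- **(F1)** If integrable $W$ and $W'$ have equal means and $E(W-k)_+\le E(W'-k)_+$ for all real $k$, they have a coupling with $E[W'\mid W]=W$ (Strassen, 1965).
- **(F2)** Let $m_0,m_1$ be Borel measures on $\mathbb R$ with the same finite mass, and let $D$ be closed. The largest mass that a coupling gives to $D$ is attained and equals the infimum of $m_0(E_0)+m_1(E_1)$ over covers (Strassen, 1965; Kellerer, 1984).
- **(F3)** For a separately continuous bilinear function on a product of convex sets, the first of them compact, $\max\inf=\inf\max$ (Sion, 1958).

**Lemma A.1.** A joint complier law $J$ for $(Y(0),Y(1))$ is compatible if and only if there is a random vector $(R_0,R_1,Y_0,Y_1)$ such that
$$l_z\le R_z\le u_z,\qquad E[R_z\mathbb 1\{Y_z\in\cdot\}]=\nu_z,\qquad z=0,1,\tag{8}$$
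$$c:=R_0+R_1-1\ge0,\qquad E[c\,\mathbb 1\{(Y_0,Y_1)\in\cdot\}]=\pi_CJ.\tag{9}$$
The confounder can then be taken to be $(R_0,R_1)$.

*Proof.* Under a compatible law, $R_z=P\{S(z)=z\mid V\}$ and $c=P(U=01\mid V)$. Where $c>0$, draw $(Y_0,Y_1)$ from the law of $(Y(0),Y(1))$ given $V$ and $U=01$. By Assumption 3, $Y_z$ then has the law of $Y(z)$ given $V$ and $S(z)=z$. Where $c=0$, draw each $Y_z$ from the latter law directly. Averaging over $V$ gives (8) and (9).

Conversely, let $V=(R_0,R_1)$. Given the whole vector, draw $U=01,11,00$ with probabilities $c$, $1-R_0$, $1-R_1$. Set $Y(z)=Y_z$ if $S(z)=z$. Otherwise draw $Y(z)$ from the observed law in the group $Z=z$, $S=1-z$. Draw $Z$ independently with its observed law. Then $P\{S(z)=z\mid V\}=R_z$ and $U\perp(Y_0,Y_1)\mid V$, so all assumptions hold. By (8) the observed law is reproduced, and by (9) the complier law is $J$. ∎

Conditions (8) and (9) are Borel in $x$ and the law of the vector. By the Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1), a Borel set with nonempty sections has a universally measurable selection. The conditional laws constructed below can therefore be chosen measurably in $x$ outside a null set. Since $\pi_C(x)$ is identified, conditional sharp bounds average to marginal sharp bounds.

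## Appendix B. Proofs of main results

### B.1 Proof of Theorem 1

*Necessity.* Take a vector from Lemma A.1, with complier marginals $G_0,G_1$. Fix $z$ and $E$, and put $I=\mathbb 1\{Y_z\in E\}$ and $s=E[I]$. For either arm $k$,
$$E[R_kI]\le u_ks,\qquad E[R_kI]=p_k-E[R_k(1-I)]\le p_k-l_k(1-s),$$
so $E[R_kI]\le K_k(s)$. Taking $k=z$ gives $s\ge s_0:=K_z^{-1}(\nu_z(E))$. Since $K_{1-z}(s)-s$ is decreasing,
$$\pi_CG_z(E)=\nu_z(E)+E[R_{1-z}I]-s\le K_z(s_0)+K_{1-z}(s_0)-s_0=C(s_0).$$
Also $G_z(E)\le1$. Hence $G_z\in\mathcal H_z$.

*The confounder.* The function $C$ is concave, with $C(0)=0$ and $C(1)=\pi_C$. It therefore increases on $[0,s^*]$ and is at least $\pi_C$ afterward.

Put $c^*=r_0^*+r_1^*-1$. Before $s^*$, we have $c^*=C'>0$. After $s^*$, the identity $C(s^*)=\pi_C$ gives $c^*=0$. Each value of $r_z^*$ is a value or an average of $K_z'$, so it lies in $[l_z,u_z]$. Also $\int_0^1r_z^*=p_z$.

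If $\underline c>0$, then $s^*=1$ and $V^*$ changes only at $t_0$ and $t_1$. If $\underline c\le0$, then $s^*\le\max(t_0,t_1)$, and $V^*$ can change only at $\min(t_0,t_1)$ and $s^*$. In both cases it takes at most three values.

*Sufficiency.* The argument is a comparison of binary experiments in the sense of Blackwell (1953). Let $v_z(t)=p_z^{-1}\int_0^tr_z^*$. The definition of $H_z$ gives $\pi_CH_z(v_z(t))=\int_0^tc^*$. Thus, under the substitution $v=v_z(t)$,
$$r_z^*(t)\,dt=p_z\,dv,\qquad c^*(t)\,dt=\pi_CH_z'(v)\,dv.\tag{10}$$

Let $G_z\in\mathcal H_z$. Since $H_z(0)=0$, the density $W=dG_z/dF_z$ exists. For real $k$, put $v=F_z\{W>k\}$. Then
$$\int(W-k)_+\,dF_z=G_z\{W>k\}-kv\le H_z(v)-kv\le\int_0^1(H_z'-k)_+.$$
Let $Y\sim F_z$, and let $\xi$ be uniform on $(0,1)$. Both $W(Y)$ and $H_z'(\xi)$ have mean one, so (F1) couples them. Draw $Y$ and $\xi$ independently from their conditional laws given these two values. This yields a joint law with $E[H_z'(\xi)\mid Y]=W(Y)$.

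Now set $R_z=r_z^*(T)$, and draw $Y_z$ from the law of $Y$ given $\xi=v_z(T)$. Do this for both arms with the same $T$. By (10), condition (8) holds and $E[c\,\mathbb 1\{Y_z\in\cdot\}]=\pi_CG_z$. Lemma A.1 completes the proof. ∎

### B.2 Proofs of Corollary 1 and Proposition 1

Every $G\in\mathcal H_z$ has distribution function at most $H_z\circ F_z$. By (10), the choice $Y_z=Q_z(v_z(T))$ attains this bound and has complier mean $\psi_{z-}(x)$. Likewise, $Y_z=Q_z(1-v_z(T))$ attains the largest mean, $\psi_{z+}(x)$. These choices can be made separately in the two arms, and each $\mathcal H_z$ is convex. Averaging over the covariates of compliers proves Corollary 1.

For Proposition 1, the representation $W=E[H_z'(\xi)\mid Y]$ confines $W$ to the interval between the extreme slopes of $H_z$. If $F_z$ is continuous, the choice $Y_z=Q_z(v_z(T))$ attains both extremes with positive probability.

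By (10), $\gamma_zH_z'=c^*/r_z^*$, which is increasing in $r_0^*$ and $r_1^*$. Its odds are given by (7), because $r_0+r_1-1=r_0r_1-(1-r_0)(1-r_1)$. The largest odds occur at $(u_0,u_1)$ and equal $(1-u_z)(\Gamma^2\Omega-1)$. The smallest occur at $(l_0,l_1)$ or at the pooled level, and equal $(1-l_z)(\Omega/\Gamma^2-1)_+$. Comparing these with $\operatorname{odds}(\gamma_z)=(1-p_z)(\Omega-1)$ gives the formula. ∎

### B.3 Proof of Proposition 2

Condition on the training sample, and write $j=j(\theta)$ and $\hat\jmath=j(\hat\theta)$. Each $g_j$ has two bounded derivatives on the overlap region. Each coordinate of $E[\hat\varepsilon\mid X]$ equals the corresponding coordinate of $\theta-\hat\theta$ times a ratio $e_k/\hat e_k$. Taylor expansion therefore gives
$$E[\hat N]=E\int_0^1g_{\hat\jmath}(\theta)\,dy+O(\delta_\theta^2+\delta_\theta\delta_e).$$

Since $\hat\jmath$ minimizes at $\hat\theta$, we have $0\le g_{\hat\jmath}(\theta)-g_j(\theta)=O(\delta_\theta)$. By the margin condition, $\hat\jmath\ne j$ only on a set of measure $O(\delta_\theta^\beta)$. Hence
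$$E[\hat N]-\bar\pi_C\psi_{z+}=O(\delta_\theta^{1+\beta}+\delta_\theta\delta_e),\qquad E[(\hat N-N)^2]=O(\delta_\theta^\beta+\delta_e^2).$$
Chebyshev's inequality gives $E_n[\hat N]=E_n[N]+o_P(n^{-1/2})$. The same argument applies to $N_C$, with no minimum. Finally, $E[N]=\bar\pi_C\psi_{z+}$ and $E[N_C]=\bar\pi_C>0$, so expanding the ratio proves the claim. ∎

### B.4 Proof of Theorem 2

For $(M,a_0,a_1)$ satisfying (5), define
$$\rho_z(\alpha)=\min\{\alpha/l_z,\ M-(a_z-\alpha)/u_z,\ M\},\qquad0\le\alpha\le p_z.$$
By (5), $\rho_z(0)=0$ and $\rho_z=M$ on $[a_z,p_z]$. On $(0,a_z)$ its slope is $1/l_z$ or $1/u_z$. Expanding the minima shows that (6) is equivalent to
$$\rho_0(\nu_0(E_0))+\rho_1(\nu_1(E_1))\ge M\quad\text{for every cover.}\tag{11}$$
Indeed, combinations that use the third term hold automatically, and the other four give (6).

*Necessity.* Take a vector from Lemma A.1. Put $I=\mathbb 1\{(Y_0,Y_1)\in D\}$, $M=E[I]$ and $a_z=E[R_zI]$. Then (5) holds, and $\pi_CJ(D)=a_0+a_1-M$. For a cover, put $I_z=\mathbb 1\{Y_z\in E_z\}$. By (8),
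$$l_zE[II_z]\le\nu_z(E_z),\qquad u_zE[I(1-I_z)]\ge a_z-\nu_z(E_z).$$
Thus $E[II_z]\le\rho_z(\nu_z(E_z))$. Since $I\le II_0+II_1$, condition (11) follows.

*Sufficiency.* The feasible set is compact and contains the origin. Fix any feasible point. We construct a law with $J(D)\ge\min\{1,(a_0+a_1-M)/\pi_C\}$ in three steps.

**Step 1: a measure on $D$.** This step is a continuous form of the polymatroid intersection argument of Edmonds (1970). Let $\mathcal M_z$ consist of the pairs of functions $(f,w)$ with
$$0\le f\le1,\qquad l_zw\le f\le u_zw,\qquad\int f\,d\nu_z=a_z,\qquad\int w\,d\nu_z=M.$$
This set is convex, closed and bounded in $L^2(\nu_z)^2$, and hence weakly compact.

Let $\phi:\mathbb R\to[0,1]$ be Borel, and let $Y\sim F_z$. Let $\xi$, uniform on $(0,p_z)$, be the rescaled rank of $\phi(Y)$ in decreasing order, with ties broken at random. Put $f(Y)=P(\xi<a_z\mid Y)$ and $w(Y)=E[\rho_z'(\xi)\mid Y]$. The stated properties of $\rho_z$ show that $(f,w)\in\mathcal M_z$. The events $\{\phi(Y)>t\}$ and $\{\xi<\nu_z\{\phi>t\}\}$ agree almost surely, so
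$$\int\phi w\,d\nu_z=\int_0^1\rho_z(\nu_z\{\phi>t\})\,dt.\tag{12}$$

Now consider Borel pairs $(\phi_0,\phi_1)$ with values in $[0,1]$ and $\phi_0(y_0)+\phi_1(y_1)\ge1$ on $D$. They form a convex set. For each $t$, the sets $\{\phi_0>t\}$ and $\{\phi_1\ge1-t\}$ form a cover. By (11) and (12),
$$\max_{\mathcal M_0\times\mathcal M_1}\sum_z\int\phi_zw_z\,d\nu_z\ge\int_0^1\big[\rho_0(\nu_0\{\phi_0>t\})+\rho_1(\nu_1\{\phi_1\ge1-t\})\big]dt\ge M.$$
By (F3), a single choice of $(f_z,w_z)\in\mathcal M_z$, $z=0,1$, makes the sum at least $M$ for all such pairs. These include the indicators of covers. By (F2), the measures $w_z\nu_z$, each of mass $M$, have a coupling $m$ concentrated on $D$.

**Step 2: reproducing the observed law.** With probability $M$, set $I=1$, draw $(Y_0,Y_1)$ from $m/M$, and put $R_z=f_z(Y_z)/w_z(Y_z)$. Otherwise set $I=0$, put $R_z=(p_z-a_z)/(1-M)$, and draw $Y_z$ from $(1-f_z)\nu_z/(p_z-a_z)$. A branch of probability zero is omitted.

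The two branches contribute $f_z\nu_z$ and $(1-f_z)\nu_z$ to $E[R_z\mathbb 1\{Y_z\in\cdot\}]$, and $l_z\le R_z\le u_z$ in both. Thus (8) holds. Moreover, $c=R_0+R_1-1$ is constant on $\{I=0\}$, with $E[c]=\pi_C$ and $E[cI]=a_0+a_1-M$. However, $c$ may take negative values.

**Step 3: restoring monotonicity.** We cancel negative against positive values of $c$, much as de Chaisemartin (2017) cancels defiers against compliers. Retain each draw with probability $\mathbb 1\{c>0\}\pi_C/E[c_+]$, and let $B$ be the event that it is not retained. Then $E[c\mathbb 1_B]=0$.

If $P(B)>0$, replace $R_z$ on $B$ by $E[R_z\mid B]$, and redraw $Y_z$ there from
$$E[R_z\mathbb 1\{Y_z\in\cdot\}\mid B]\,/\,E[R_z\mid B].$$
This preserves (8) and makes $R_0+R_1-1=0$ on $B$, so Lemma A.1 applies. In terms of the variables from Step 2, the resulting complier law satisfies
$$1-J(D)\le\frac{E[c_+(1-I)]}{E[c_+]}\le\frac{\{\pi_C-(a_0+a_1-M)\}_+}{\pi_C}.$$
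The last step uses $E[c_+]\ge\pi_C$ and the constancy of $c$ on $\{I=0\}$. ∎

### B.5 Proof of Theorem 3

By Theorem 2, $\mathsf H_D$ is compatible exactly when some feasible point has $a_0+a_1-M\ge\pi_C$.

*Part (i).* By (5), $\pi_C-(a_0+a_1-M)\ge\underline c(1-M)$, and $\underline c>0$ by (2). The objective therefore reaches $\pi_C$ only if $M=1$, which forces $a_z=p_z$. That point satisfies (5) and has objective $\pi_C$.

*Part (ii), necessity.* Write $c_z=u_z+l_{1-z}-1>0$, $x_z=a_z/u_z\le M$ and $k=x_0+x_1-M$. Combining $a_0+a_1-M\ge\pi_C$ with $a_{1-z}\le p_{1-z}-l_{1-z}(1-M)$ gives
$$u_zx_z\ge p_z+l_{1-z}-1+(1-l_{1-z})M\ge c_z\sigma_z+(1-l_{1-z})x_z.$$
Hence $x_z\ge\sigma_z$. Also $x_z\ge k$, so
$$\pi_C\le a_0+a_1-M=k-\sum_z(1-u_z)x_z\le\Psi(k).$$
Thus $k\ge k^*$, and the three conditions follow from (6).

*Part (ii), sufficiency.* Since $\Psi(k)\le\bar ck$ and $\Psi(1)=\bar c\ge\pi_C$, we have $\pi_C/\bar c\le k^*\le1$. Since $\underline c\le0$,
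$$\min_z\sigma_z\le\frac{c_0\sigma_0+c_1\sigma_1}{c_0+c_1}=\frac{\pi_C+\underline c}{\bar c+\underline c}\le\frac{\pi_C}{\bar c}\le k^*.\tag{13}$$
By symmetry, assume $\sigma_0\le k^*$. Take $M=\max(k^*,\sigma_1)\le1$, $a_0=u_0k^*$ and $a_1=u_1M$. The objective equals $\Psi(k^*)=\pi_C$. The three assumed conditions imply (6), because $\kappa$ is nonincreasing in each argument.

To check (5), put $b_z=p_z-a_z$, so that $b_0+b_1=1-M$. Whenever $a_z=u_zM$, direct calculation gives
$$b_{1-z}-l_{1-z}(1-M)=c_z(M-\sigma_z).$$
If $M=k^*$, this applies to both arms and gives $b_z\ge l_z(1-M)$. If $M=\sigma_1>k^*$, it gives $b_0=l_0(1-M)$. Then $b_1=(1-l_0)(1-M)\ge l_1(1-M)$, and $a_0=p_0-l_0(1-M)\ge l_0M$, while $a_0=u_0k^*\le u_0M$.

In both cases, $b_z=1-M-b_{1-z}\le(1-l_{1-z})(1-M)\le u_z(1-M)$ by (2). Thus (5) holds. ∎

### B.6 Proof of Corollary 2

Suppose $\mathsf H_D$ is compatible at some $\Gamma<\sqrt\Omega$. By Theorem 3(i), every cover satisfies
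$$\frac{p_z}{u_z}\{1-F_z(E_z)\}\le\frac{p_{1-z}}{l_{1-z}}F_{1-z}(E_{1-z}),\qquad z=0,1.$$
Since $u_z/p_z\le\Gamma$ and $p_{1-z}/l_{1-z}\le\Gamma$, this contradicts (b).

The models are nested, so it remains to prove compatibility at $\Gamma=\sqrt\Omega$. There $\underline c=0$ and $\sigma_z=t_z$. We use the identities
$$u_zt_z=\frac{\Gamma p_z}{\Gamma+1},\qquad(1-u_z)t_z=\frac{1-p_z}{\Gamma+1}.$$
By symmetry, assume $p_0\le p_1$. Then $p_0\le\Gamma/(\Gamma+1)\le p_1$ and $t_0\le t_1$.

Condition (a) gives $\kappa(r_0,r_1)\ge p_1\min_z(p_z/r_z)$. The first two conditions of Theorem 3(ii) follow, because $p_z/u_z\le1\le p_{1-z}/l_{1-z}$ and $p_1p_z/u_z\ge t_z$.

For the third, (13) gives $t_0\le k^*$ and shows that $\pi_C/\bar c$ is an average of $t_0$ and $t_1$. Hence $\Psi(t_1)=\bar ct_1\ge\pi_C$, so $k^*\le t_1$. The equation $\Psi(k^*)=\pi_C$ now reads
$$u_0k^*=\pi_C+(1-u_1)t_1=p_0-(1-p_1)\frac{\Gamma}{\Gamma+1}\le p_0p_1.$$
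Since $p_0/u_0\le p_1/u_1$, we conclude that $\kappa(u_0,u_1)\ge p_0p_1/u_0\ge k^*$. ∎

### B.7 Proof of Proposition 3

By the mean value theorem, $\log\Omega\sim\pi_C/\{p(1-p)\}$. Likewise, $u_z-p_z$ and $p_z-l_z$ are both asymptotic to $p(1-p)\log\Gamma\sim\lambda\pi_C/2$. Since
$$C(s)=\pi_Cs+\sum_z\min\{(u_z-p_z)s,\ (p_z-l_z)(1-s)\},$$
the nondecreasing function $h(s)=\min\{1,C(s)/\pi_C\}$ converges uniformly to $h_\lambda$. Also $K_z^{-1}(p_zv)\to v$ uniformly, so $H_z\to h_\lambda$ uniformly.

The functions $H_z$ are concave, with slopes at most $\bar c/\pi_C\to1+\lambda$. Their derivatives therefore converge boundedly almost everywhere. For $\lambda\le1$, dominated convergence gives
$$\psi_{z\pm}(x)\to\mu_z\pm\lambda\Big(\int_{1/2}^1Q_z-\int_0^{1/2}Q_z\Big)=\mu_z\pm\lambda\,\mathrm{MAD}_z.$$

Finally, every feasible point in Theorem 2 has $a_z\le K_z(M)$ and $M\le\min\{1,\kappa(l_0,l_1)\}$. The point $M=\kappa(u_0,u_1)$, $a_z=K_z(M)$ is feasible. Hence
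$$h(\kappa(u_0,u_1))\le\overline P(D)\le h(\min\{1,\kappa(l_0,l_1)\}).$$
Both arguments tend to $1-\Delta_D$, because $p_z/u_z$ and $p_z/l_z$ tend to one. ∎
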